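# A Short Proof of the SDP Guarantee for Recommendations under Attraction, Aversion, and Social Influence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recommendations change the interests of those who receive them, and social ties spread the change. Lu, Ioannidis, Bhagat and Lakshmanan modeled this process. For a large catalog, and users who imitate their neighbors with probability below one, they showed that steady-state welfare can be approximately maximized by rounding a semi-definite program (SDP). The expected loss is at most $\pi/2-1\approx0.571$ times the range of the welfare, a bound they quote from Nesterov and Ye. We give a short, self-contained proof for the same algorithm, with its auxiliary variable normalized to have square one. The proof rests on the Taylor series of the sine and the fact that a product of sign vectors is a sign vector. It also lowers the constant to $0.415$. A separate, longer argument lowers it to $1-2/\pi$.

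**Keywords:** Recommender Systems; Semi-Definite Programming; Randomized Rounding

## 1. INTRODUCTION

A user who is repeatedly shown one kind of content may grow fond of it or tired of it, and may pass either reaction on to her friends. Lu et al. [8] turned these effects into an optimization problem. Their main result has three parts: steady-state welfare is a quadratic function of the recommender's strategy; maximizing it is an SDP with a rank constraint; and solving the SDP without this constraint, then rounding, gives a provably good strategy.

The first two parts are calculations. The difficulty lies in the third, since the quadratic function may be *indefinite*. For this part, Lu et al. cite a theorem of Nesterov and Ye [9, 10, 12]. The proofs of that theorem known to us establish a matrix inequality for the rounding, introduce a second SDP that *minimizes* the objective, round both SDPs, and eliminate the second optimal value from the resulting estimates.

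Our contributions are as follows. All concern the large-catalog model of [8], with imitation probability $\beta<1$.

- We prove the guarantee with no matrix inequality, no duality and no second SDP. We write the SDP value as an alternating series of expected welfares of feasible strategies, whose first term comes from the algorithm's own output. This gives the smaller constant $(\sinh(\pi/2)-1)/\pi<0.415$ (Section 4.3).
- We include the two calculations, so that the whole result is proved here. They follow [8], except for a normalization that repairs a degenerate case (Sections 4.1 and 4.2).
- We show that the constant can be lowered further, to $1-2/\pi$. The short proof does not depend on this (Section 4.4).

## 2. RELATED WORK

Rounding by a random hyperplane is due to Goemans and Williamson [5]. Nesterov [9] and Ye [12] analyzed it for indefinite objectives; see also [10]. The core of their analysis is that the rounded vector $\mathbf y$ of an SDP solution $Y$ satisfies $\mathbb E[\mathbf y\mathbf y^T]\succeq\frac2\pi Y$. They derive this from the arcsine series and the Schur product theorem. A Gaussian projection argument of Rietz [11], used by Alon and Naor [2], gives it more quickly, and leads to the shortest earlier proof we know.

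On either route, one lets $S^*$ and $S_*$ be the maximum and minimum of the relaxation, and applies the matrix inequality at both optimizers. In the notation of Theorem 3, this yields

$$\mathbb E[G(\bar V)]\ge\tfrac2\pi S^*+(1-\tfrac2\pi)S_*,\qquad G_*\le\tfrac2\pi S_*+(1-\tfrac2\pi)S^*,$$

after which $S_*$ is eliminated. Our proof has no counterpart to the matrix inequality, to $S_*$, or to the elimination.

Our tool is old. Grothendieck [6] proved his inequality, with constant $\sinh(\pi/2)$, by expanding an inner product as the sine of a sign correlation. Friedland and Lim [4] obtained the same constant for quadratic forms, and theirs is the work closest to ours. These arguments compare two optimal values, and bound every term of the series in absolute value. We instead keep the first term, which measures the algorithm's output, and bound each other term from the side its sign calls for. We have not found this use of the series, or either of our constants for indefinite objectives, in the literature.

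For positive semidefinite objectives more is known. Hildebrand [7] gives rank-dependent improvements of the factor $2/\pi$. Briët et al. [3] show that beating $2/\pi$ by a constant over the cube is NP-hard.

## 3. PROBLEM FORMULATION

We recall the model of [8]. We write $\operatorname{col}(W)$ for the columns of a matrix $W$ stacked into one vector, and $\mathbf y^2$ for the coordinate-wise square of $\mathbf y$. A *sign vector* has all coordinates in $\{-1,+1\}$, and we set $\operatorname{sgn}(0)=1$.

### 3.1 Interest Evolution

There are $n$ users. At time $t=0,1,\dots$, user $i$ has a profile $\mathbf u_i(t)\in\mathbb R^d$. She is shown an item $\mathbf v_i(t)$, drawn from a fixed distribution on the unit ball with mean $\bar{\mathbf v}_i$, and gains utility $\langle\mathbf u_i(t),\mathbf v_i(t)\rangle$.

Fix $\beta\in[0,1)$, a row-stochastic matrix $P$, and $\alpha_i,\gamma_i,\delta_i\ge0$ with $\alpha_i+\gamma_i+\delta_i=1$. Let $\mathbf g_i(t)$ be an average of $\mathbf v_i(0),\dots,\mathbf v_i(t-1)$ with deterministic weights summing to one. For $t\ge1$, the profile $\mathbf u_i(t)$ is chosen as follows.

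- **Inherent interests.** With probability $(1-\beta)\alpha_i$, it is drawn from a fixed distribution with mean $\bar{\mathbf u}_i^0$.
- **Attraction.** With probability $(1-\beta)\gamma_i$, it is $\mathbf g_i(t)$.
- **Aversion.** With probability $(1-\beta)\delta_i$, it is $-\mathbf g_i(t)$.
- **Social influence.** With probability $\beta P_{ij}$, it is $\mathbf u_j(t-1)$.

All draws are independent of each other and of the initial profiles, which have finite means. The condition $\beta<1$ is implicit in [8], where $I-\beta P$ is inverted.

### 3.2 Recommendation Objective

A *strategy* is the matrix $\bar V\in\mathbb R^{n\times d}$ with rows $\bar{\mathbf v}_i$. Under the large-catalog assumption of [8], it is *feasible* exactly when all its rows have Euclidean norm at most one. GLOBAL RECOMMENDATION is the problem of maximizing, over feasible strategies, the steady-state welfare

$$G(\bar V)=\lim_{t\to\infty}\sum_{i=1}^n\mathbb E\big[\langle\mathbf u_i(t),\mathbf v_i(t)\rangle\big].$$

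## 4. OPTIMAL RECOMMENDATIONS

We first compute $G$, then relax the problem, and then analyze the rounding. Theorems 1–3 correspond to the theorems with the same numbers in [8].

### 4.1 Steady State Social Welfare

Let $\bar U^0$ have rows $\bar{\mathbf u}^0_i$. Let $A,\Gamma,\Delta$ be diagonal, with entries $(1-\beta)\alpha_i$, $(1-\beta)\gamma_i$ and $(1-\beta)\delta_i$, respectively.

**THEOREM 1.** *In the model of Section 3, the limit defining $G$ exists, and*

$$G(\bar V)=\operatorname{tr}\Big[(I-\beta P)^{-1}\big(A\bar U^0\bar V^T+(\Gamma-\Delta)\bar V\bar V^T\big)\Big].\tag{1}$$

PROOF. Let $M(t)$ have rows $\mathbb E[\mathbf u_i(t)]$, and put $F=A\bar U^0+(\Gamma-\Delta)\bar V$. Since $\mathbb E[\mathbf g_i(t)]=\bar{\mathbf v}_i$, we have $M(t)=\beta PM(t-1)+F$. The entries of $(\beta P)^t$ lie in $[0,\beta^t]$, so $M(t)\to(I-\beta P)^{-1}F$. As $\mathbf v_i(t)$ is independent of $\mathbf u_i(t)$, the expected welfare at time $t$ is $\operatorname{tr}(M(t)\bar V^T)$. Letting $t\to\infty$ gives (1). □

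### 4.2 SDP Relaxation

Put $N=nd+1$, $Q=(I-\beta P)^{-1}(\Gamma-\Delta)$ and $\mathbf b=\operatorname{col}((I-\beta P)^{-1}A\bar U^0)$. Let $H_0$ be block diagonal, with $d$ blocks equal to $(Q+Q^T)/2$. Define a symmetric matrix and a convex polyhedron by

$$H=\begin{bmatrix}H_0&\mathbf b/2\\ \mathbf b^T/2&0\end{bmatrix},\qquad \mathcal D=\Big\{(\operatorname{col}(W),1):\ W\in\mathbb R^{n\times d},\ \sum_jW_{ij}\le1\text{ for all }i\Big\}.$$

Call $\mathbf y=(\mathbf x,s)\in\mathbb R^{nd}\times\mathbb R$ *admissible* if $\mathbf y^2\in\mathcal D$. Let $\bar V(\mathbf y)$ be the strategy with $\operatorname{col}(\bar V(\mathbf y))=s\mathbf x$.

**THEOREM 2.** *The map $\mathbf y\mapsto\bar V(\mathbf y)$ sends the admissible vectors onto the feasible strategies, and for admissible $\mathbf y$,*

$$G(\bar V(\mathbf y))=\mathbf y^TH\mathbf y.\tag{2}$$

*Consequently, GLOBAL RECOMMENDATION is equivalent to maximizing $\operatorname{tr}(HY)$ subject to $Y\succeq0$, $\operatorname{diag}(Y)\in\mathcal D$ and $\operatorname{rank}(Y)=1$.*

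PROOF. Admissibility says that $s=\pm1$ and that $\mathbf x$ stacks a feasible strategy, which gives the first claim. By (1) and $s^2=1$, both sides of (2) equal $s\,\mathbf b^T\mathbf x+\mathbf x^TH_0\mathbf x$. Finally, the matrices $Y$ in the statement are exactly the $\mathbf y\mathbf y^T$ with $\mathbf y$ admissible, and $\operatorname{tr}(H\mathbf y\mathbf y^T)=\mathbf y^TH\mathbf y$. □

Without the rank constraint, we obtain an SDP with a compact, nonempty feasible set:

$$\text{Max.: }\operatorname{tr}(HY)\qquad\text{subj. to: }Y\succeq0,\ \operatorname{diag}(Y)\in\mathcal D.\tag{3}$$

> **Algorithm 1** (Lu et al. [8])
>
> 1. Compute an optimal solution $Y$ of (3).
> 2. If $Y=\mathbf y\mathbf y^T$ has rank one, return $\bar V(\mathbf y)$.
> 3. Otherwise, factor $Y=Z^TZ$, draw $\boldsymbol\xi\sim\mathcal N(0,I_N)$, and set $\boldsymbol\sigma=\operatorname{sgn}(Z^T\boldsymbol\xi)$.
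> 4. Return $\bar V(D\boldsymbol\sigma)$, where $D$ is diagonal with entries $D_k=\sqrt{Y_{kk}}$.

**Normalization.** We require $Y_{NN}=1$, whereas [8] requires $Y_{NN}\le1$. When $\mathbf b\ne0$, the two versions have the same optimal solutions. Indeed, if $Y_{NN}<1$, put $\mathbf y=(\sqrt\varepsilon\,\mathbf b/\|\mathbf b\|,\sqrt{1-Y_{NN}})$. Then $(1-\varepsilon)Y+\mathbf y\mathbf y^T$ is feasible in the version of [8], and changes the objective by $\sqrt{\varepsilon(1-Y_{NN})}\,\|\mathbf b\|+O(\varepsilon)$, which is positive for small $\varepsilon>0$.

When $\mathbf b=0$, the normalization is needed. For $n=d=1$ and $H_0>0$, the diagonal matrix with entries $1$ and $\eta\in(0,1)$ would otherwise be optimal. Rounding it gives welfare $\eta H_0$, while the welfare ranges over $[0,H_0]$.

### 4.3 Approximation Guarantee

We now come to the main statement. The idea is to compare the output with the strategies obtained by rounding several times and multiplying the signs.

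**THEOREM 3.** *Let $G^*$ and $G_*$ be the maximum and minimum of (1) over feasible strategies. The output $\bar V$ of Algorithm 1 is feasible. It is optimal if $\operatorname{rank}(Y)=1$, and otherwise*

$$G^*-\mathbb E[G(\bar V)]\le\kappa\,(G^*-G_*),\qquad\text{where }\ \kappa=\frac{\sinh(\pi/2)-1}{\pi}<0.415<\frac\pi2-1<\frac47 .$$

PROOF. By Theorem 2, $\operatorname{tr}(HY)\ge G^*$, and the rank-one case follows. Suppose then that the algorithm rounds.

Let $\mathbf z_k$ be the $k$-th column of $Z$, so that $\|\mathbf z_k\|=D_k$, and put $\tau_{k\ell}=\mathbb E[\sigma_k\sigma_\ell]$. Suppose $\mathbf z_k$ and $\mathbf z_\ell$ are nonzero and form an angle $\theta$. The projection of $\boldsymbol\xi$ onto a plane containing them has a uniformly random direction, so $\sigma_k\ne\sigma_\ell$ with probability $\theta/\pi$. Hence $\tau_{k\ell}=1-2\theta/\pi$, and

$$Y_{k\ell}=D_kD_\ell\cos\theta=D_kD_\ell\sin\big(\tfrac\pi2\tau_{k\ell}\big).\tag{4}$$

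The two ends of (4) also agree if $\mathbf z_k$ or $\mathbf z_\ell$ is zero.

Let $\boldsymbol\sigma^{(m)}$ be the coordinate-wise product of $m$ independent copies of $\boldsymbol\sigma$. This is a sign vector, so $(D\boldsymbol\sigma^{(m)})^2=\operatorname{diag}(Y)\in\mathcal D$, and the strategy $\bar V(D\boldsymbol\sigma^{(m)})$ is feasible. Its expected welfare $G_m$ therefore lies in $[G_*,G^*]$. In particular, the output is feasible and $G_1=\mathbb E[G(\bar V)]$. By (2) and independence,

$$G_m=\sum_{k,\ell}H_{k\ell}D_kD_\ell\,\tau_{k\ell}^{\,m}.$$

Put $c_m=(\pi/2)^m/m!$. Expanding the sine in (4) in its absolutely convergent Taylor series gives

$$G^*\le\operatorname{tr}(HY)=c_1G_1-c_3G_3+c_5G_5-c_7G_7+\cdots.\tag{5}$$

Since $c_1-c_3+c_5-\cdots=\sin(\pi/2)=1$, we can rearrange (5) as

$$c_1(G^*-G_1)\le c_3(G^*-G_3)-c_5(G^*-G_5)+c_7(G^*-G_7)-\cdots.$$

Each difference $G^*-G_m$ lies in $[0,G^*-G_*]$. The right side is thus at most $(c_3+c_7+c_{11}+\cdots)(G^*-G_*)$. The sum of these coefficients is $(\sinh(\pi/2)-\sin(\pi/2))/2$, and dividing by $c_1=\pi/2$ finishes the proof. □

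This completes the proof of the result of [8]. The optimality of $Y$ entered only through the first inequality in (5). If a solver returns a feasible $Y$ with $\operatorname{tr}(HY)\ge G^*-\varepsilon$, rounding it satisfies the same bound with an added term $2\varepsilon/\pi$.

### 4.4 A Smaller Constant

The proof above discards the terms with $m=5,9,\dots$. With more work, this loss can be avoided.

**THEOREM 4.** *Theorem 3 remains true with $\kappa$ replaced by $1-2/\pi<0.364$.*

PROOF. Call a matrix *realizable* if it equals $\mathbb E[\mathbf s\mathbf s^T]$ for a random sign vector $\mathbf s$. Entry-wise products of realizable matrices are realizable, as are countable convex combinations. By (4), if a positive semidefinite matrix has unit diagonal, then applying $\frac2\pi\arcsin$ to its entries gives a realizable matrix.

Drop the coordinates with $D_k=0$, which contribute nothing, and let $X=D^{-1}YD^{-1}$. Put $\phi_{k\ell}=\arcsin X_{k\ell}=\frac\pi2\tau_{k\ell}$ and $w_{k\ell}=1-\cos\phi_{k\ell}\in[0,1]$. Euler's product for the cosine gives

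$$\sin\big(\tfrac\pi2w_{k\ell}\big)=\cos\Big(\tfrac\pi2\sqrt{1-X_{k\ell}^2}\Big)=\prod_{j\ge0}\Big(1-\frac{1-X_{k\ell}^2}{(2j+1)^2}\Big).$$

As a matrix, each factor is a convex combination of the all-ones matrix and $[X_{k\ell}^2]$. Entry-wise products of positive semidefinite matrices are positive semidefinite (Schur's theorem), so the product is positive semidefinite with unit diagonal. Hence $[w_{k\ell}]$ is realizable.

For $|\phi|\le\pi/2$ and $w=1-\cos\phi$, we have the classical expansion [1, 15.1.17]

$$\cos(r\phi)=1+\sum_{j\ge1}\frac{(2w)^j}{(2j)!}\prod_{i=0}^{j-1}(i^2-r^2).$$

For $r\in[0,1]$, every product here is nonpositive. Integrating over $r\in[0,1]$ gives $1-(\sin\phi)/\phi=\sum_{j\ge1}p_jw^j$, with constants $p_j\ge0$. Taking $\phi=\pi/2$ shows that $\sum_jp_j=1-2/\pi$. Multiplying the identity by $2\phi/\pi$, we get

$$\tau_{k\ell}-\tfrac2\pi X_{k\ell}=\sum_{j\ge1}p_j\,\tau_{k\ell}\,w_{k\ell}^{\,j}.$$

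The right side therefore equals $(1-\frac2\pi)\mathbb E[s_ks_\ell]$ for some random sign vector $\mathbf s$. Multiply by $H_{k\ell}D_kD_\ell$, sum over $k$ and $\ell$, and use (2):

$$G_1=\tfrac2\pi\operatorname{tr}(HY)+(1-\tfrac2\pi)\,\mathbb E\big[G(\bar V(D\mathbf s))\big]\ge\tfrac2\pi G^*+(1-\tfrac2\pi)G_*.\qquad\square$$

## 5. CONCLUSIONS

The guarantee of Lu et al. follows from the single expansion (5), which also improves its constant. Beyond the quadratic form of the objective, our rounding analysis uses only that feasibility is preserved when coordinates change sign. It thus applies equally to a quadratic form on a cube, where the hardness result of [3] makes $1-2/\pi$ the natural limit. We make no claim of optimality for the instances that arise from the recommendation model. Whether their structure allows a smaller constant remains open.
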